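\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Sc}{\mathrm{Sc}}
\newcommand{\RIC}{\mathrm{RIC}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title[A sharp logarithmic threshold]{A sharp logarithmic threshold for the approximate Laplacian and coarse Ricci curvature on compact subsets of Euclidean space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For a closed submanifold of $\R^N$, Ache and Warren showed that the coarse Ricci curvature of the Gaussian Laplacian $L_t$ converges as $t\to0$. The construction makes sense for any finite measure with compact support, and we determine how slowly it can diverge when the support is not a manifold. Let $\K(t)$ be the supremum, over the support and over all ambient directions, of the absolute coarse Ricci curvature plus the squared Laplacian of the position vector. With no further assumption on the measure, $\K(t)=O(\log^2(1/t))$ forces the support to be a finite disjoint union of closed $C^1$ submanifolds, while $\K(t)=O(\log^{2+\eps}(1/t))$ does not. The supports of measures with bounded $\K$ are exactly the finite disjoint unions of closed $C^{1,1}$ submanifolds.
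\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Belkin and Niyogi \cite{BN} approximate the Laplace--Beltrami operator of a submanifold of $\R^N$ by integral operators $L_t$ with Gaussian kernels. In \cite{AW}, Ache and Warren carry this approximation one step further. They prove that on a smooth closed submanifold the iterated Carr\'e du Champ $\Gamma_2(L_t,f,f)$ converges uniformly, and by taking $f$ linear they recover the Ricci curvature (see also \cite{AW1,AW2}). Their operators are normalized so that no dimension appears in the definition. They can therefore be applied to any measure, before one knows whether it lives on a manifold.

This article asks how far the manifold hypothesis can be relaxed. We give up convergence, and ask only that $L_t$ and $\Gamma_2(L_t,\cdot,\cdot)$ remain of moderate size on linear functions. Near a boundary or an edge the Laplacian is of order $t^{-1/2}$ \cite{BQWZ}, which suggests that a singularity always costs a power of $t$. The true price is much smaller. If $\K_\mu(t)$ denotes the combined size of the coarse Ricci curvature and the squared Laplacian of the coordinates, then
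\[
\limsup_{t\to0}\frac{\K_\mu(t)}{\log^2(1/t)}=\infty
\]
for every compactly supported finite measure $\mu$ whose support is not a $C^1$ submanifold, and the exponent $2$ cannot be increased. Theorems \ref{main} and \ref{examples} locate the threshold exactly, by an integral test.

The difficulty is that dimension can depend on scale. A regular $n$-gon, viewed as a set of $n$ equal atoms, has $\K_\mu$ bounded independently of $n$. It looks like a curve when $\sqrt t\gg1/n$ and like a finite set when $\sqrt t\ll 1/n$. Flatness at one scale therefore does not imply flatness at smaller ones, and the usual improvement of flatness is not available.

The proof of the lower bound has two steps. In the first we show that the measure is doubling and that flatness, in the largest dimension present near a point, propagates \emph{upward} in scale. The second step controls how the scale at which the dimension drops varies from point to point. The quantity $2t\,\partial_t\log\theta_t$, where $\theta_t$ is the normalizing factor of $L_t$, measures the dimension at scale $\sqrt t$. A lower bound for the trace of the coarse Ricci curvature makes this quantity a subsolution for $L_t$. We then run an iteration in the manner of De Giorgi \cite{DG}, in which the truncation height is fixed and the operator changes at each stage.

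The examples rest on two observations. A closed subgroup of Euclidean space has zero coarse Ricci curvature at every scale. Moreover, the odd cancellation exploited in \cite{AW} needs only central symmetry, so it survives on such a subgroup. A lattice with slowly varying spacing $h$ thus has curvature of second order in the variation of $\log h$, and $h$ can reach zero within a finite distance at a logarithmic cost.

The closest earlier results in the converse direction belong to geometric measure theory. Measures for which $L_t$ annihilates the coordinates for all $t$ are the symmetric measures of Mattila \cite{M} and Mattila--Preiss \cite{MP}. We borrow from this theory the idea of expanding a center of mass at a much larger scale, and the use of analyticity in Lemma \ref{blowup}. Square function conditions on centers of mass characterize rectifiability when the upper density is positive and finite \cite{MV,V}, and doubling measures of varying dimension are treated in \cite{ADT}. These conclusions hold almost everywhere, so they do not see the singularities considered here. The theorems of \cite{DKT,PTT} give $C^{1,\beta}$ regularity near flat points, but they prescribe one dimension at all scales. Theorem \ref{main} assumes no dimension, density bound, doubling property or connectedness, and it has no exceptional set.

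Section \ref{prelim} contains the definitions and statements. The lower bound is proved in Section \ref{lower}, the examples are built in Section \ref{nonuniform}, and the bounded case is treated in Section \ref{bounded}. Appendix \ref{appA} contains the odd-cancellation estimate and Appendix \ref{appB} the iteration.

\section{Preliminaries and statement of results}\label{prelim}

\subsection{Iterated Carr\'e du Champ}
Let $\mu$ be a finite Borel measure on $\R^N$ with nonempty compact support $S$. Following \cite{AW}, for $x\in\R^N$ set
\[
\theta_t(x)=\int e^{-|x-y|^2/2t}d\mu(y),\qquad
P_tf(x)=\frac1{\theta_t(x)}\int f(y)e^{-|x-y|^2/2t}d\mu(y),
\]
and $L_t=\frac2t(P_t-I)$. The Carr\'e du Champ and its iterate are
\begin{align*}
\Gamma(L_t,f_1,f_2)&=\tfrac12\big(L_t(f_1f_2)-f_1L_tf_2-f_2L_tf_1\big),\\
\Gamma_2(L_t,f,f)&=\tfrac12L_t\Gamma(L_t,f,f)-\Gamma(L_t,f,L_tf).
\end{align*}
The operator $L_t$ is symmetric for the measure $d\pi=\theta_t\,d\mu$. Writing $[f]=f(y)-f(x)$, we have
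\begin{equation}\label{form}
\int\Gamma(L_t,f_1,f_2)\,d\pi=\frac1t\iint[f_1][f_2]\,e^{-|x-y|^2/2t}d\mu(x)d\mu(y).
\end{equation}
Let $x=Y_0,Y_1,Y_2,\dots$ be the random walk with transition operator $P_t$. Expanding the definitions gives
\begin{equation}\label{two}
t^2\,\Gamma_2(L_t,f,f)(x)=\E_x\big(f(Y_2)-2f(Y_1)+f(x)\big)^2-2\operatorname{Var}_xf(Y_1).
\end{equation}
The same definitions apply to measures of polynomial growth. For the Haar measure of a closed subgroup of $\R^N$, the two steps $Z,Z'$ of the walk are independent with the same law, and \eqref{two} becomes
\begin{equation}\label{flat}
t^2\,\Gamma_2(L_t,f,f)(0)=\E\big(f(Z+Z')-f(Z)-f(Z')+f(0)\big)^2.
\end{equation}

\subsection{Coarse Ricci Curvature}
The life-sized coarse Ricci curvature of \cite{AW} is
\[
\RIC_{L_t}(x,y)=\Gamma_2(L_t,F_{x,y},F_{x,y})(x),\qquad F_{x,y}(z)=\Big\langle\frac{y-x}{|y-x|},z\Big\rangle .
\]
Since $S$ has no tangent planes a priori, we let $y$ range over all of $\R^N\setminus\{x\}$. Let $X=(X^1,\dots,X^N)$ be the position vector.

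\begin{definition}
The trace of the coarse Ricci curvature and the total curvature bound of $\mu$ at scale $t$ are
\begin{align*}
\Sc_t(x)&=\sum_{i=1}^N\Gamma_2(L_t,X^i,X^i)(x),\\
\K_\mu(t)&=\sup_{x\in S}\Big(|L_tX(x)|^2+\sup_{y\ne x}|\RIC_{L_t}(x,y)|\Big).
\end{align*}
\end{definition}

The two terms of $\K_\mu$ belong together. They satisfy $\int|L_tX|^2d\pi=\int\Sc_t\,d\pi$. Moreover, up to constants, $\K_\mu(t)$ is the least $k$ for which the two-sided curvature-dimension inequality
\[
\tfrac1N(L_t\ell)^2-k\le\Gamma_2(L_t,\ell,\ell)\le k
\]
holds on $S$ for all linear $\ell$ with unit gradient. By \cite[Proposition 3.1]{AW}, $\K_\mu$ is bounded for the volume measure of a smooth closed submanifold.

\subsection{Statement of Results}
By a \emph{submanifold} we mean a finite disjoint union of compact connected embedded submanifolds without boundary. Their dimensions may differ and may be zero. A \emph{gauge} is a nonincreasing function $\omega:(0,1]\to[1,\infty)$ with $\omega(t^2)\le C\omega(t)$ for some $C$. Positive powers of $\log(e/t)$ are gauges, and every gauge is bounded by a multiple of such a power. The integral test is
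\begin{equation}\label{osgood}
\int_0^1\frac{dt}{t\sqrt{\omega(t)}}=\infty .
\end{equation}

\begin{theorem}\label{main}
Let $\mu$ be a finite Borel measure on $\R^N$ with compact support $S$, and let $\omega$ be a gauge satisfying \eqref{osgood}. Suppose that
\begin{equation}\label{hyp}
|L_tX|^2\le\omega(t)\quad\text{and}\quad\Sc_t\ge-\omega(t)\qquad\text{on }S,\ \text{for }0<t\le1.
\end{equation}
Then $S$ is a $C^1$ submanifold. On each component, $\mu$ has a positive continuous density with respect to the volume measure.
\end{theorem}

\begin{theorem}\label{examples}
Let $\omega$ be a gauge for which \eqref{osgood} fails, and let $F$ be a nonempty proper closed subset of the unit circle $\T\subset\R^2$. There is a doubling measure whose support $S\subset\T$ consists of $F$ and of isolated points accumulating at every boundary point of $F$ in $\T$, such that
\begin{equation}\label{exbound}
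\sup_S\big(|L_tf|^2+|\Gamma_2(L_t,f,f)|\big)\le C\omega(t)\big(\|\nabla f\|_\infty+\|\nabla^2f\|_\infty\big)^2
\end{equation}
for all $t\le1$ and all $C^2$ functions $f$ on the ambient space. The same bound holds for a doubling measure on $\R^4$ whose support is compact and connected but not locally connected.
\end{theorem}

Since $|\Sc_t|\le N\K_\mu(t)$ and a gauge may be multiplied by a large constant, the two theorems give the following.

\begin{corollary}
For a gauge $\omega$, the bound $\K_\mu=O(\omega)$ forces the support of $\mu$ to be a $C^1$ submanifold if and only if \eqref{osgood} holds. This is the case for $\omega=\log^2(e/t)$, and it is not the case for $\omega=\log^{2+\eps}(e/t)$ with $\eps>0$.
\end{corollary}

\begin{theorem}\label{c11}
A nonempty compact set $S\subset\R^N$ is the support of a finite measure with $\sup_{t\le1}\K_\mu(t)<\infty$ if and only if $S$ is a $C^{1,1}$ submanifold.
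\end{theorem}

\begin{remark}
Both inequalities in \eqref{hyp} are used, and we do not know whether a bound on just one of the two terms of $\K_\mu$ would suffice. The Laplacian alone gives no uniform doubling constant, since $\mathbb Z$ with alternating weights $1$ and $\eps$ has $L_tX=0$. Its discrete zeros also include the balanced configurations of \cite[Section 5]{CEKS}, which are not classified in general. The curvature bound lets us avoid any such classification.
\end{remark}

\section{Lower Bound Estimates}\label{lower}

In this section we prove Theorem \ref{main}, and \eqref{hyp} is assumed throughout. Balls are closed, and constants never depend on the scale. We index by the length $r=\sqrt t$. With $\xi=Y_1-x$, put $\theta(x,r)=\theta_t(x)$ and
\[
b(x,r)=\E_x\xi,\qquad G(x,r)=t^{-1}\E_x\,\xi\otimes\xi,\qquad g(x,r)=\operatorname{tr}G(x,r).
\]
Then $L_tX=2b/t$ and $G_{ij}=\Gamma(L_t,X^i,X^j)$. Differentiation gives
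\begin{equation}\label{ids}
t\nabla\log\theta=b,\qquad r\partial_r\log\theta=g,\qquad\nabla b=G-I-t^{-1}b\otimes b.
\end{equation}
By definition,
\begin{equation}\label{sc}
\Sc_t=\tfrac12L_tg-\sum_i\Gamma(L_t,X^i,L_tX^i),
\end{equation}
that is, $t\,\Sc_t=P_tg-g-\frac2t\E_x\langle\xi,b(Y_1,r)-b(x,r)\rangle$. Since $\omega(t)\le C/r$, the hypothesis implies that on $S$, for $r\le1$,
\begin{equation}\label{weak}
|b|\le Cr^{3/2},\qquad P_tg\ge g-Cr^{1/2}(1+\sqrt g\,).
\end{equation}

\subsection{The measure is doubling}

\begin{lemma}\label{doubling}
The function $g$ is bounded on $S\times(0,\infty)$.
\end{lemma}

\begin{proof}
Suppose not. Since $g\le(\operatorname{diam}S)^2/r^2$, there is a sequence of pairs $(x,r)$ with $r\to0$ and $M:=g(x,r)\to\infty$, such that $g\le M$ on $S\times[r,\infty)$. Run the walk at scale $r$ from $x$ for $n=2N+1$ steps, and set
\[
\zeta_k=\frac{Y_k-Y_{k-1}}{r\sqrt M},\qquad u=\log\theta(\cdot,r).
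\]
By \eqref{weak}, $\E|\zeta_k|^2=\E g(Y_{k-1},r)/M\to1$, and the conditional mean of $\zeta_k$ given the past tends to zero uniformly. By \eqref{ids}, for $y\in S$,
\begin{equation}\label{tail}
\E_ye^{|\xi|^2/4t}=\theta(y,\sqrt2r)/\theta(y,r)\le2^{M/2}.
\end{equation}
Thus $e^{|\zeta_k|^2}$ has $L^{M/4}$ norm at most $4$. Along a subsequence $(\zeta_k)$ converges in law, with all moments, to a family $(\bar\zeta_k)$ satisfying
\[
|\bar\zeta_k|^2\le\log4<2,\qquad\E|\bar\zeta_k|^2=1,\qquad\E\langle\bar\zeta_i,\bar\zeta_k\rangle=0\quad(i\ne k).
\]

We estimate the growth of $u$ along the walk in two ways. On a set $A$ of diameter $r$ we have $\theta\ge e^{-1/2}\mu(A)$. Covering a ball by such sets, we get
\[
\E_y\Big[e^{|\xi|^2/2t+u(y)-u(Y_1)};\,|\xi|\le2r\sqrt M\Big]=\int_{B(y,2r\sqrt M)}\frac{d\mu}\theta\le CM^{N/2}.
\]
By Markov's inequality, with probability tending to one,
\[
M^{-1}\big(u(Y_k)-u(Y_{k-1})\big)\ge\tfrac12|\zeta_k|^2-M^{-1/2}\qquad(1\le k\le n).
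\]
On the other hand, $u(y)+|y|^2/2t$ is the logarithm of a Laplace transform. It is convex with gradient $(y+b)/t$, so $u(y)-u(y')\le|y-y'|^2/2t+|b(y,r)||y-y'|/t$. For $i<k$ this gives
\[
M^{-1}\big(u(Y_k)-u(Y_i)\big)\le\tfrac12|\zeta_{i+1}+\dots+\zeta_k|^2+o(1)|\zeta_{i+1}+\dots+\zeta_k|.
\]
In the limit, $|\bar\zeta_{i+1}+\dots+\bar\zeta_k|^2\ge|\bar\zeta_{i+1}|^2+\dots+|\bar\zeta_k|^2$ almost surely. The two sides have the same expectation, so they are equal. By induction on $k-i$, the vectors $\bar\zeta_k$ are almost surely pairwise orthogonal. At most $N$ of them are nonzero, and therefore $n=\E\sum|\bar\zeta_k|^2\le2N$, a contradiction.
\end{proof}

Now \eqref{tail} holds at all scales with a fixed $M$, and $\theta(x,2r)\le2^M\theta(x,r)$ on $S$. It follows that $\theta(x,r)\asymp\mu(B(x,r))$ on $S$ and that $\mu$ is doubling. All moments of $\xi/r$ are then bounded for starting points within distance $r$ of $S$. At such points,
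\begin{equation}\label{smooth}
|\nabla^2b|+|\nabla G|\le C/r.
\end{equation}

\subsection{Blow-ups}
A \emph{blow-up} is a weak limit $\nu$ of measures $\mu(x_j+r_j\,\cdot)/\theta(x_j,r_j)$ with $x_j\in S$ and $r_j\to0$. By the doubling property, every such sequence has a convergent subsequence and the limit is doubling. The supports converge locally in the Hausdorff sense, and the functions $\theta,b,G,P_tg$ converge locally uniformly. By \eqref{weak}, $\nu$ satisfies $b=0$ and $P_tg\ge g$ on its support, at every scale.

\begin{lemma}\label{blowup}
If a blow-up $\nu$ is supported in a $d$-dimensional subspace $V$, then $g\le d$ on its support at every scale. If in addition $g(0,r)=d$ for all $r$, then $\nu$ is a multiple of Lebesgue measure on $V$.
\end{lemma}

\begin{proof}
It is enough to prove the first claim for $r=1$. Let $m$ be the supremum of $g(\cdot,1)$ on the support. After replacing $\nu$ by a limit of normalized translates, we may assume that $m$ is attained. The kernel is positive and $P_1g\ge g$, so $g(\cdot,1)\equiv m$ on the support. The function $(d-|y|^2)e^{-|y|^2/2}=-\Delta e^{-|y|^2/2}$ has nonnegative Fourier transform on $V$. Let $\eta(y)=e^{-\eps|y|}$. Since $|\eta(y')/\eta(y)-1|\le\eps|y-y'|e^{\eps|y-y'|}$,
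\begin{align*}
0&\le\iint(d-|y-y'|^2)e^{-|y-y'|^2/2}\eta(y)\eta(y')\,d\nu\,d\nu\\
&=(d-m+O(\eps))\int\eta^2\theta\,d\nu .
\end{align*}
Hence $m\le d$.

If $g(0,r)=d$ for all $r$, the same maximum principle gives $g\equiv d$ on the support. By \eqref{ids}, $\theta(y,r)=r^d\theta(y,1)$ there. Thus $\nu(B(y,r))\le Cr^d$ locally, and the support has positive Lebesgue measure in $V$. The analytic function $\nabla\theta(\cdot,1)$ vanishes on the support, so $\theta(\cdot,1)$ is constant on $V$. Taking Fourier transforms finishes the proof.
\end{proof}

\subsection{Passing to larger scales}

\begin{lemma}
For $x,y\in S$ and $0<s\le r\le1$,
\begin{align}
|(I-G(x,r))(y-x)|&\le C\big(|y-x|^2/r+r^{3/2}\big),\label{chord}\\
\|(I-G(x,r))\,G(x,s)^{1/2}\|&\le C\big(s/r+r^{3/2}/s\big).\label{rank}
\end{align}
\end{lemma}

\begin{proof}
The first inequality is trivial if $|y-x|>r$. Otherwise \eqref{smooth} gives
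\[
|b(y,r)-b(x,r)-\nabla b(x,r)(y-x)|\le C|y-x|^2/r.
\]
By \eqref{weak} and \eqref{ids}, both values of $b$ are $O(r^{3/2})$ and $\nabla b(x,r)=G(x,r)-I+O(r)$. This proves \eqref{chord}. To get \eqref{rank}, square \eqref{chord} and integrate in $y$ against the kernel of $P_{s^2}$ at $x$.
\end{proof}

Theorem \ref{main} is now a local statement. Fix a point of $S$ and take it as the origin. Let $\lambda_1\ge\dots\ge\lambda_N$ be the eigenvalues of $G$, and put $\lambda_{N+1}=0$. Let $d\ge 0$ be the least integer such that $\lambda_{d+1}(x,r)\to0$ as $x\to0$ in $S$ and $r\to0$.

If $d=0$, then \eqref{chord} with $x=0$ and $r=|y|^{4/5}$ gives $|y|\le C|y|^{6/5}$ for small $y\in S$. The origin is then isolated and there is nothing to prove. We assume $d\ge1$ and define
\[
E_s=\{x\in S:\ g(x,s)>d-\tfrac12\}.
\]

\begin{proposition}\label{up}
There are $\rho_0>0$ and an orthogonal projection $\Pi$ onto a $d$-dimensional subspace $V$ such that $0\in E_s$ for all $s\le\rho_0$, and the following hold whenever $x\in E_s$, $|x|\le\rho_0$ and $s\le r\le r'\le\rho_0$.
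\begin{enumerate}
\item $G(x,r)$ is within $C(s/r+r^{1/4})$ of an orthogonal projection of rank $d$.
\item $\|G(x,r)-G(x,r')\|\le C(s/r+r'^{1/4})$.
\item $\|G(x,r)-\Pi\|\le C(s/r+r^{1/4}+|x|^{1/5})$.
\item $\theta(x,r)\asymp r^d$.
\end{enumerate}
\end{proposition}

\begin{proof}
All points and scales below are small enough that $\lambda_{d+1}\le1/2$. Take $r=s^{4/5}$. By a dimension count, some unit vector $e$ lies both in the span of the top $d+1$ eigenvectors of $G(x,s)$ and in the span of the bottom $N-d$ eigenvectors of $G(x,r)$, unless $d=N$. Then $|(I-G(x,r))e|\ge1/2$, and \eqref{rank} yields
\begin{equation}\label{small}
\lambda_{d+1}(x,s)\le Cs^{2/5}.
\end{equation}

Choose $\delta\in(0,1/2]$ with two properties. First, $\lambda_d\ge\delta$ along some sequence tending to $(0,0)$. Second, $\lambda_d(x,s)\ge\delta$ whenever $x\in E_s$ and $(x,s)$ is near $(0,0)$. The first is possible by the definition of $d$. If the second were impossible, some blow-up would have $g(0,1)\ge d-1/2$ and $G(0,1)$ of rank less than $d$. That blow-up is supported in the range of $G(0,1)$, contradicting Lemma \ref{blowup}.

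We prove (1) and (2) assuming only $\lambda_d(x,s)\ge\delta$. Let $\Pi_s$ project onto the top $d$ eigenvectors of $G(x,s)$. For $r\ge s$ put $\eps=s/r+r^{3/2}/s$, so that $\eps\ge r^{1/4}$. By \eqref{rank} and symmetry,
\[
G(x,r)=\Pi_s+Q+O(\eps),\qquad Q=\Pi_s^\perp G(x,r)\Pi_s^\perp\ge0.
\]
The $(d+1)$st eigenvalue of $\Pi_s+Q$ is at least $\min(1,\|Q\|)$, and $Q$ is bounded. So \eqref{small} at scale $r$ gives
\begin{equation}\label{step}
\|G(x,r)-\Pi_s\|\le C(s/r+r^{3/2}/s).
\end{equation}
In particular, for a large constant $K_0$ and small $s$, we have $\lambda_d(x,r)\ge1/2$ when $K_0s\le r\le K_0^2s$. By induction this holds for all small $r\ge K_0s$.

Given $r\ge s$, let $s'=r^{5/4}$ if $r^{5/4}\ge K_0s$, and let $s'=s$ otherwise. We may apply \eqref{step} with $s'$ in place of $s$. It shows that $G(x,\tilde r)$ is within $C(s/r+r^{1/4})$ of $\Pi_{s'}$ for all $\tilde r\in[r,2r]$. This proves (1), and (2) follows by summing over dyadic scales.

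Passing to the limit along the sequence in the choice of $\delta$, we get (1) and (2) at $x=0$ with $s=0$. So $G(0,r)=\Pi+O(r^{1/4})$ for a projection $\Pi$ of rank $d$, and $0\in E_r$ for small $r$. For (3), use (2) with $r'=\max(r,|x|^{4/5})$ and the bound $\|G(x,r')-G(0,r')\|\le C|x|/r'$ from \eqref{smooth}, and decrease $\rho_0$. For (4), integrate $r\partial_r\log\theta=d+O(s/r+r^{1/4})$ from $r$ to $\rho_0$.
\end{proof}

\begin{corollary}\label{flatness}
For every $A\ge1$ there is $K(A)$ such that the following hold if $x\in E_s$, $|x|\le1/K(A)$ and $K(A)s\le r\le1/K(A)$.
\begin{enumerate}
\item $S\cap B(x,r)$ lies within $r/4$ of $x+V$, and $(x+V)\cap B(x,r)$ lies within $r/4$ of $S$.
\item $g(\cdot,r)\ge d-1/4$ on $S\cap B(x,Ar)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Otherwise there are counterexamples with $x$, $r$ and $s/r$ tending to zero. By Proposition \ref{up}(3), a blow-up along them has $G(0,\cdot)\equiv\Pi$. By Lemma \ref{blowup} it is a multiple of Lebesgue measure on $V$. Both conclusions then hold far along the subsequence.
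\end{proof}

\subsection{The energy estimate}
Up to now we have used only \eqref{weak}. The precise size of $\omega$ enters through the next lemma.

\begin{lemma}\label{energy}
Let $r\le1$, let $\eta:S\to[0,1]$ be Lipschitz with constant $1/R$, and put $\chi=(g(\cdot,r)-d+\frac12)_+$ and $f=\eta\chi$. Then
\[
\int\Gamma(L_t,f,f)\,d\pi\le C\big(R^{-2}+\omega(t)\big)\,\pi\{f>0\}.
\]
\end{lemma}

\begin{proof}
Write $\Gamma$ for $\Gamma(L_t,\cdot,\cdot)$ and $\mathcal E$ for the left side. Let $A=\{f>0\}$, $\psi=\eta f$ and $\beta=L_tX$. The symmetry of $L_t$ gives
\[
\int\psi\,\Gamma(f_1,f_2)\,d\pi=-\int f_2\big(\psi L_tf_1+\Gamma(f_1,\psi)\big)d\pi.
\]
Integrating \eqref{sc} against $\psi$ and using \eqref{hyp}, we find
\begin{align*}
\frac12\int\Gamma(\psi,g)\,d\pi&=\int\Big(\psi\,(|\beta|^2-\Sc_t)+\langle\beta,\Gamma(X,\psi)\rangle\Big)d\pi\\
&\le C\omega\,\pi(A)+\sqrt\omega\int|\Gamma(X,\psi)|\,d\pi .
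\end{align*}
For each pair $x,y\in S$,
\[
[\psi][g]\ge[\psi][\chi]=[f]^2-\chi(x)\chi(y)[\eta]^2,\qquad|[\psi]|\le|[f]|+C|[\eta]|.
\]
Both $[\psi]$ and $[f]$ vanish unless $x$ or $y$ lies in $A$. Over such pairs, the integral of $t^{-1}|x-y|^2e^{-|x-y|^2/2t}$ is at most $2\int_Ag\,d\pi\le C\pi(A)$. By \eqref{form} and Cauchy--Schwarz,
\begin{align*}
\int\Gamma(\psi,g)\,d\pi&\ge\mathcal E-CR^{-2}\pi(A),\\
\int|\Gamma(X,\psi)|\,d\pi&\le C\sqrt{\mathcal E\,\pi(A)}+CR^{-1}\pi(A).
\end{align*}
Young's inequality completes the proof.
\end{proof}

\subsection{Transfer to the plane}
Fix constants, in this order:
\[
a\ge\max(K(1),1),\qquad K\ge\max(K(6a),a,3,1/\rho_0),\qquad\rho=1/(2K).
\]
Let $S'=S\cap B(0,\rho)$. Corollary \ref{flatness}(1) with $r=|y-x|$ gives
\begin{equation}\label{cone}
|y-x|\le\max\{as,\,2|\Pi(y-x)|\}\qquad(x\in E_s\cap S',\ y\in S').
\end{equation}
In particular $|y|\le2|\Pi y|$ on $S'$. For $k\ge1$ put $r_k=K^{-k}$, $\sigma_k=3ar_k$, and
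\[
U_k=\{v\in V:\ \operatorname{dist}(v,\Pi(E_{r_k}\cap S'))<\sigma_k\}.
\]
These sets decrease by Corollary \ref{flatness}(2), and $U_k$ contains every $v\in V$ with $|v|<\sigma_k$. We write $|U|$ for the Lebesgue measure of $U\subset V$.

\begin{lemma}\label{capacity}
Let $B\subset V\cap B(0,\rho/16)$ be a ball of $V$ with radius $R\ge\sigma_k$. There is a Lipschitz function $\varphi:V\to[0,1]$, equal to $1$ on $U_{k+1}\cap B$ and to $0$ outside $U_k\cap4B$, such that
\[
\int_V|\nabla\varphi|^2\le C\big(R^{-2}+\omega(r_k^2)\big)\,|U_k\cap4B|.
\]
\end{lemma}

\begin{proof}
Let $r=r_k$. Take a $1/R$-Lipschitz function $\eta_0:V\to[0,1]$ equal to $1$ on $2B$ and to $0$ outside $3B$. Put $\eta=\eta_0\circ\Pi$ on $S'$ and $\eta=0$ on $S\setminus S'$. Since $\eta$ vanishes outside $B(0,\rho/2)$, it is $1/R$-Lipschitz on $S$. Let $f=\eta\chi$ as in Lemma \ref{energy}, and note that $\{f>0\}\subset E_r\cap S'$.

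Choose a cubic grid in $V$ with vertices $v_i$ and cells of diameter $ar$. The sets
\[
S_i=\{y\in S':|\Pi y-v_i|\le ar\}
\]
cover $S'$ with bounded overlap. We claim that if $f(x)>0$ and $|v_i-\Pi x|\le2ar$, then
\begin{equation}\label{cell}
S_i\subset B(x,6ar)\quad\text{and}\quad\mu(S_i)\asymp r^d.
\end{equation}
The inclusion follows from \eqref{cone}. Corollary \ref{flatness}(1) at scale $2ar$ provides $y\in S$ within $ar/2$ of $x+(v_i-\Pi x)$, and then $S\cap B(y,ar/2)\subset S_i$. The doubling property and Proposition \ref{up}(4) now give the claim.

Let $f_i$ be the $\mu$-average of $f$ over $S_i$, or $0$ if $\mu(S_i)=0$. Let $\tilde f$ be multilinear on each cell with $\tilde f(v_i)=f_i$, and set $\varphi=\min(4\tilde f,1)$. The function $\tilde f$ vanishes at distance greater than $2ar$ from $\Pi\{f>0\}$, hence outside $U_k\cap4B$.

If $v\in U_{k+1}\cap B$, pick $x\in E_{r/K}\cap S'$ with $|\Pi x-v|\le ar$. By Corollary \ref{flatness}(2), $\chi\ge1/4$ on $S\cap B(x,6ar)$, and in particular $f(x)>0$. For each vertex $v_i$ of a cell containing $v$, \eqref{cell} applies and $\eta=1$ on $S_i$. Thus $f_i\ge1/4$, and $\varphi(v)=1$.

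If $v_i,v_j$ are adjacent and $f_i\ne0$, then \eqref{cell} applies to both vertices with the same $x$. Therefore
\[
|f_i-f_j|^2\le Cr^{-2d}\iint_{S_i\times S_j}|f(y)-f(y')|^2e^{-|y-y'|^2/2t}d\mu\,d\mu .
\]
Summing over adjacent pairs and using \eqref{form},
\[
\int_V|\nabla\tilde f|^2\le Cr^{d-2}\sum|f_i-f_j|^2\le Cr^{-d}\int\Gamma(L_t,f,f)\,d\pi .
\]
Finally, $\theta\le Cr^d$ on $\{f>0\}$. Each $S_i$ meeting this set has measure at most $Cr^d$, and the cells at $v_i$ lie in $U_k\cap4B$. Hence $\pi\{f>0\}\le Cr^d|U_k\cap4B|$, and Lemma \ref{energy} gives the result.
\end{proof}

The next lemma is the only place where \eqref{osgood} is needed. It is proved in Appendix \ref{appB}.

\begin{lemma}\label{iteration}
For every $k$, the closure of $U_k$ contains $V\cap B(0,\rho/32)$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{main}]
Let $v\in V\cap B(0,\rho/32)$. By Lemma \ref{iteration} there are $x_k\in E_{r_k}\cap S'$ with $\Pi x_k\to v$. A limit point $x$ satisfies $\Pi x=v$, and both \eqref{cone} and Proposition \ref{up}(1),(2) hold at $x$ with $s=0$. By \eqref{cone}, the part of $S'$ above $V\cap B(0,\rho/32)$ is a Lipschitz graph $\Sigma$ over that whole disc.

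On $\Sigma$ we have $G(x,r)=\Pi_x+O(r^{1/4})$ uniformly, where $\Pi_x$ is a projection of rank $d$. In particular $\Pi_x$ is continuous in $x$. Taking $r=|y-x|^{4/5}$ in \eqref{chord} gives
\[
|(I-\Pi_x)(y-x)|\le C|y-x|^{6/5}\qquad(x,y\in\Sigma).
\]
So near the origin $\Sigma$ is $C^1$, and its tangent plane at $x$ is the range of $\Pi_x$.

Since $g=d+O(r^{1/4})$ on $\Sigma$, \eqref{ids} shows that $(2\pi t)^{-d/2}\theta_t$ converges uniformly there to a positive continuous function $\varrho$. If $\phi$ is continuous and supported near the origin, Fubini's theorem gives
\[
\int_\Sigma\phi\varrho\,d\mathrm{vol}=\lim_{t\to0}\int\!\!\int_\Sigma\phi(x)\frac{e^{-|x-y|^2/2t}}{(2\pi t)^{d/2}}\,d\mathrm{vol}(x)\,d\mu(y)=\int\phi\,d\mu .
\]
The origin was an arbitrary point of the compact set $S$, so the theorem follows.
\end{proof}

\section{Non-uniform spacing}\label{nonuniform}

We now prove Theorem \ref{examples}, identifying $\T$ with $\R/2\pi\mathbb Z$.

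\subsection{The measure}
Let $\lambda(w)=\omega(e^{-w})^{1/2}$ for $w\ge0$. This function is nondecreasing and satisfies $\lambda(2w+1)\le C\lambda(w)$. Since \eqref{osgood} fails, the numbers $\delta_k=\sum_{j\ge k}1/\lambda(j)$ are finite and tend to zero. By mollification, choose smooth $\psi_k:\T\to[0,1]$ equal to $1$ where $\operatorname{dist}(\cdot,F)\le\delta_{k+1}$ and to $0$ where $\operatorname{dist}(\cdot,F)\ge\delta_k$, with $|\psi_k'|\le C\lambda(k)$ and $|\psi_k''|\le C\lambda(k)^2$. Put
\[
W=\sum_{k\ge1}\psi_k,\qquad h=e^{-W}.
\]
Where the distance to $F$ lies in $[\delta_{k+1},\delta_k]$ we have $W=k-1+\psi_k$. Hence, off $F$,
\begin{equation}\label{W}
|W'|\le C\lambda(W),\qquad|W''|\le C\lambda(W)^2.
\end{equation}
The function $h$ vanishes exactly on $F$. Since $\lambda$ grows at most polynomially, $h^\alpha$ is Lipschitz for every $\alpha>0$.

On each component of $\T\setminus F$ choose a solution of $x'(s)=h(x(s))$. It is defined for all $s\in\R$ and sweeps out the component. Put $x_n=x(n)$ and let
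\[
\mu=dx|_F+\sum_{\text{components}}\ \sum_{n\in\mathbb Z}h(x_n)\,\delta_{x_n},
\]
where $\delta_{x_n}$ is a unit point mass. The support $S$ is as stated in the theorem. Because $|h'|\le Ch^{1/2}$, the gaps are comparable to $h(x_n)$, and
\begin{equation}\label{gap}
x_{n+1}-x_n=h(x_n)\big(1+O(h(x_n)^{1/2})\big).
\end{equation}
It follows that $\mu(B(x,R))\asymp R+h(x)$ for $x\in S$ and $R\le1$. So $\mu$ is finite and doubling.

\subsection{The curvature bound}
Fix $x\in S$ and $t=r^2\le1$, and normalize $f$ so that $f(x)=0$ and $\|\nabla f\|_\infty+\|\nabla^2f\|_\infty\le1$.

\emph{Case 1: $h(x)\le r^{40}$.} Since $h^{1/80}$ is Lipschitz, $h\le Cr^{40}$ on the arc $I$ of radius $3r^{1/2}$ about $x$. By \eqref{gap}, for Lipschitz $\phi$,
\[
\Big|\int_I\phi\,d\mu-\int_I\phi\,dx\Big|\le Cr^{20}\big(\|\phi\|_\infty+\operatorname{Lip}\phi\big).
\]
The Gaussian kernel is $C/r$-Lipschitz, $\theta_t\asymp r$ on $I$, and a step longer than $r^{1/2}$ has probability $O(e^{-c/r})$. Apply the last display to each of the two steps in \eqref{two}. Replacing $\mu$ by arc length then changes $P_tf(x)$ and the right side of \eqref{two} by $O(r^{17})$. For arc length, Lemma \ref{odd} bounds $L_tf$ and $\Gamma_2(L_t,f,f)$ by a constant. This gives \eqref{exbound} at $x$.

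\emph{Case 2: $h(x)>r^{40}$.} Now $x$ is an atom and $W(x)\le20\log(1/t)$, so $\lambda(W(x)+1)\le C\sqrt{\omega(t)}$. Let $\Lambda=C_1\sqrt{\omega(t)}$ with $C_1$ a large constant. By \eqref{W}, $|W-W(x)|\le1/10$ within distance $10/\Lambda$ of $x$. Define $\Psi$ by
\[
\Psi(0)=0,\qquad\Psi'=h(x+\Psi)/h(x).
\]
The atoms near $x$ are the points $x+\Psi(y)$ with $y\in h(x)\mathbb Z$, and their masses are $h(x)\Psi'(y)$. We have
\[
\Psi''=-W'\,(\Psi')^2,\qquad\Psi'''=(2W'^2-W'')(\Psi')^3,
\]
where the derivatives of $W$ are taken at $x+\Psi$. So $|\Psi''|\le C\sqrt{\omega(t)}$ and $|\Psi'''|\le C\omega(t)$ for $|y|\le2/\Lambda$, with $C$ independent of $C_1$. After a rigid motion, Lemma \ref{odd} applies with
\[
H=h(x)\mathbb Z,\qquad\Phi=(\sin\Psi,\,1-\cos\Psi),\qquad J=\Psi'.
\]
It gives \eqref{exbound} at $x$.

\subsection{A connected example}
Take $F=\{0\}$. Let $\bar\mu$ be the image of $h(x(s))\,ds$ under the map $s\mapsto(x(s),2\pi s)\in\T\times\T\subset\R^4$. Its support consists of the circle $\{0\}\times\T$ and a curve spiralling onto it, so it is connected and not locally connected.

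The slice of $\bar\mu$ at height $2\pi s$ is the measure built above from the points $x(n+s)$. Hence a ball of radius $R\le1$ about a point $(x,\tau)$ of the support has measure comparable to $R(R+h(x))$, and $\bar\mu$ is doubling. In Case 1, the slices compare $\bar\mu$ with the area measure of the torus. In Case 2, apply Lemma \ref{odd} with the closed subgroup
\[
H=\{(y_1,y_2):\ y_1/h(x)-y_2/2\pi\in\mathbb Z\},
\]
the map $(y_1,y_2)\mapsto(x+\Psi(y_1),\tau+y_2)\in\T\times\T$, and $J=\Psi'(y_1)$. This completes the proof of Theorem \ref{examples}. \qed

\section{Bounded Coarse Ricci Curvature and $C^{1,1}$ submanifolds}\label{bounded}

\begin{proof}[Proof of Theorem \ref{c11}]
Suppose $S$ is a $C^{1,1}$ submanifold, and let $\mu$ be the sum of the volume measures of its components. Near each point, $S$ is the graph over its tangent plane of a function of size $O(|y|^2)$, with area element $1+O(|y|^2)$. Lemma \ref{odd}, with $H$ the tangent plane, shows that $\K_\mu$ is bounded.

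Conversely, suppose $\K_\mu$ is bounded. By Theorem \ref{main}, $S$ is $C^1$ and $\mu$ has a positive continuous density. Let $\Sigma$ be a component of dimension $d\ge1$. Choose $\rho$ so that within distance $4\rho$ of any $x\in\Sigma$, the set $S$ is a graph over $T_x\Sigma$ with slope at most $1/10$. For $x\in\Sigma$ and $r\le\rho$, let $D(x,r)$ be the least $D$ such that $S\cap B(x,r)$ lies within $D$ of an affine $d$-plane. In any of these graph charts, the graph function is within $CD(x,r)$ of an affine map on the disc of radius $r/2$ below $x$. It suffices to prove $D(x,r)\le Cr^2$. Indeed, the graph functions then have bounded second difference quotients, so they are $C^{1,1}$.

Suppose this bound fails. The supremum of $D(x,r)/(r^2+r/j)$ is finite, and it tends to infinity with $j$. Choose $(x_j,r_j)$ attaining at least half of it, and put $D_j=D(x_j,r_j)$. Then $r_j^2/D_j\to0$, hence $r_j\to0$, and
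\begin{equation}\label{pick}
D(x,Rr_j)\le2\max(R,R^2)\,D_j\qquad(x\in\Sigma,\ Rr_j\le\rho).
\end{equation}
Let $v_j$ be the graph function at $x_j$ and let $a_j$ be a best uniform affine approximation to it on $\{|y|\le r_j\}$. Set
\[
w_j(y)=(v_j-a_j)(r_jy)/D_j .
\]
On the unit disc, $w_j$ is bounded and lies at distance at least $1$ from every affine map. By \eqref{pick}, it is within $C\max(R,R^2)$ of an affine map on every disc of radius $R$ in $\{|y|\le\rho/2r_j\}$. Comparing these affine maps over dyadic radii shows that $|w_j(y)|\le C(1+|y|)^2$, and that the $w_j$ are locally equicontinuous with modulus $CR\log(1/R)$. A subsequence converges locally uniformly to a continuous map $w$ which is not affine.

The components of $v_j-a_j$ are the restrictions to the graph of affine functions $\ell_j^m$ on $\R^N$ with bounded gradients. With $t_j=r_j^2$, the hypothesis gives
\[
t_j^2D_j^{-2}\sum_m\Gamma_2(L_{t_j},\ell_j^m,\ell_j^m)(x_j)\longrightarrow0.
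\]
In the rescaled charts the two steps of the walk converge to independent standard Gaussian vectors $Z,Z'$. Paths leaving the chart contribute $O(D_j^{-2}e^{-c/t_j})\to0$. By \eqref{two}, \eqref{flat} and dominated convergence,
\[
\E\,|w(Z+Z')-w(Z)-w(Z')+w(0)|^2=0.
\]
So $w-w(0)$ is continuous and additive, hence linear. This is a contradiction.
\end{proof}

\appendix

\section{Odd cancellation on closed subgroups}\label{appA}

\begin{lemma}\label{odd}
Let $\mu$ be a doubling measure on $\R^N$ with $0$ in its support, and let $\Lambda\ge1$. Let $V$ be a subspace with orthogonal projection $\Pi$, and let $H\subset V$ be a closed subgroup with Haar measure $m$. Suppose that on $B(0,1/\Lambda)$ the measure $\mu$ agrees with the image of $J\,m$ under a map $\Phi:H\cap B(0,2/\Lambda)\to\R^N$. Suppose also that
\begin{gather*}
|\Pi\Phi(y)-y-q(y)|\le\Lambda^2|y|^3,\qquad|\Pi^\perp\Phi(y)|\le\Lambda|y|^2,\\
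|\Phi(y)|\ge|y|/2,\qquad|J(y)-1-j(y)|\le\Lambda^2|y|^2,
\end{gather*}
where $q:V\to V$ is a homogeneous quadratic polynomial with $|q(y)|\le\Lambda|y|^2$, and $j$ is linear with $|j(y)|\le\Lambda|y|$. Then for $t\le1$ and $f\in C^2(\R^N)$,
\[
|L_tf(0)|^2+|\Gamma_2(L_t,f,f)(0)|\le C\Lambda^2\big(\|\nabla f\|_\infty+\|\nabla^2f\|_\infty\big)^2,
\]
where $C$ depends only on $N$ and the doubling constant.
\end{lemma}

\begin{proof}
Normalize so that $f(0)=0$ and the factor in parentheses is $1$. Put $r=\sqrt t$ and $\eps=\Lambda r$. By the doubling property and \eqref{two}, the left side is at most $C/t$. We may therefore assume that $\eps$ is small.

Let $Z,Z'$ be independent steps of the walk at unit scale on the group $H/r$. Their law is symmetric. By translation invariance and a covering argument, the doubling constant of a Haar measure depends only on $N$. Both walks therefore have uniform Gaussian tails. Write $Y_i=\Phi(ry_i)$. Up to errors $O(\eps^2)$ in the rescaled expectations, we may restrict to $|y_1|,|y_2|\le\eps^{-1/10}$, and we may restrict the integrals defining $\theta_t$ at such points to $|y'|\le2\eps^{-1/10}$. In this range,
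\begin{align*}
t^{-1}|\Phi(ry)-\Phi(ry')|^2={}&|y-y'|^2+2r\langle y-y',q(y)-q(y')\rangle\\
&+O\big(\eps^2(|y|+|y'|)^4\big).
\end{align*}
Hence $e^{-|\Phi(ry)-\Phi(ry')|^2/2t}J(ry')$ equals
\[
e^{-|y-y'|^2/2}\Big(1+\eps p_1(y,y')+O\big(\eps^2(1+|y|+|y'|)^6\big)\Big),
\]
where $p_1$ is a cubic polynomial with bounded coefficients and $p_1(-y,-y')=-p_1(y,y')$. The first-order term of the normalizing factor is $\E\,p_1(y,y+Z)$, which is odd in $y$ by the symmetry of $Z$. So the law of $(y_1,y_2)$ has density
\[
1+\eps p(y_1,y_2)+O\big(\eps^2(1+|y_1|+|y_2|)^6\big)
\]
with respect to the law of $(Z,Z+Z')$, where $p$ is again an odd polynomial with bounded coefficients.

In the same range $f(\Phi(ry))=r(\ell(y)+\eps f_1(y))$, where $\ell=\langle\nabla f(0),\cdot\rangle$ and $|f_1(y)|\le C|y|^2$. Extend $f_1$ by zero. Since $\E\,\ell(Z)=0$, we get $P_tf(0)=O(r\eps)$, and so $L_tf(0)=O(\Lambda)$.

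Let $T$ be the bilinear form associated with the right side of \eqref{flat}. Expanding \eqref{two}, with $p=p(Z,Z+Z')$, we obtain
\begin{align*}
t\,\Gamma_2(L_t,f,f)(0)={}&T(\ell,\ell)+2\eps T(\ell,f_1)\\
&+\eps\,\E\big[p\,\big(\ell(Z'-Z)^2-2\ell(Z)^2\big)\big]+O(\eps^2).
\end{align*}
The first two terms vanish because $\ell$ is additive. The third vanishes because its integrand is odd. Thus $\Gamma_2(L_t,f,f)(0)=O(\Lambda^2)$.
\end{proof}

\section{Proof of the Iteration Lemma \ref{iteration}}\label{appB}

All balls in this appendix lie in $V$ and have centers in $B(0,\rho/32)$. Put
\[
m_k(B)=\frac{|U_k\cap B|}{|B|},\qquad R_k=\frac{\rho}{64}\,\omega(r_k^2)^{-1/2}.
\]
The sequence $R_k$ is nonincreasing and satisfies $R_k\le CR_{2k}$. It follows that $R_{k+j}\ge cK^{-j}R_k$, and that $R_k\ge\sigma_k$ for large $k$. Condition \eqref{osgood} says that $\sum R_k=\infty$. For radii $R\le CR_k$, the factor $R^{-2}+\omega(r_k^2)$ in Lemma \ref{capacity} is $O(R^{-2})$.

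\emph{Step 1. There is $\delta\in(0,1/2]$ with $m_k(B(0,R_k))\ge\delta$ for all $k$.}

Let $B$ have radius $R$ with $\sigma_k\le R\le\min(CR_k,\rho/32)$, and take $\varphi$ from Lemma \ref{capacity}. The $L^1$ Sobolev inequality and H\"older's inequality give
\[
|U_{k+1}\cap B|\le\int\varphi\le C|U_k\cap4B|^{1/d}\int|\nabla\varphi|\le CR^{-1}|U_k\cap4B|^{1+1/d}.
\]
Now fix $k$ and let $B_j=B(0,K^{-2j}R_k)$, so that $4B_{j+1}\subset B_j$. As long as the radius of $B_{j+1}$ is at least $\sigma_{k+j}$, we obtain
\[
m_{k+j+1}(B_{j+1})\le C_0\,m_{k+j}(B_j)^{1+1/d},
\]
with $C_0$ independent of $j$ and $k$. Let $\delta=\min(C_0^{-d},K^{-2d})$ and suppose $m_k(B_0)<\delta$. Then $m_{k+j}(B_j)<\delta$ up to and including the first $j$ at which the radius condition fails. Such a $j$ exists, since the radii decay like $K^{-2j}$ and $\sigma_{k+j}$ like $K^{-j}$. For this $j$, the radius of $B_j$ is less than $K^2\sigma_{k+j}$. Since $U_{k+j}\supset\{|v|<\sigma_{k+j}\}$, we get $m_{k+j}(B_j)\ge K^{-2d}$, a contradiction.

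\emph{Step 2. For each $\eps>0$ there is $n=n(\eps)$ such that, if $k\ge n$ and $B$ has radius $R\in[\sigma_k,2R_k]$, then $m_{k+n}(B)\ge\eps$ implies $m_k(B)\ge1-\eps$.}

Suppose $m_{k+n}(B)\ge\eps$ and $m_k(B)<1-\eps$. For $k\le i<k+n$, let $\varphi_i$ be given by Lemma \ref{capacity} at level $i$. Since $i\le2k$, we have $\int|\nabla\varphi_i|^2\le CR^{d-2}$ with $C$ independent of $n$. Each of the values $0$ and $1$ is taken by $\varphi_i$ on a fraction at least $\eps$ of $B$. In $B$, its gradient vanishes almost everywhere outside $U_i\setminus U_{i+1}$. By the $L^1$ Poincar\'e inequality and Cauchy--Schwarz,
\[
\eps\le\frac{CR}{|B|}\int_B|\nabla\varphi_i|\le C\big(m_i(B)-m_{i+1}(B)\big)^{1/2}.
\]
Squaring and summing over $i$ gives $n\eps^2\le C$, which fails for large $n$.

\emph{Step 3. Conclusion.}

Call $(v,k)$ \emph{occupied} if $m_k(B(v,R_k))\ge\delta$. If $(v,k+n)$ is occupied and $k\ge n$, then $m_{k+n}(B(v,2R_k))\ge c\delta$ with $c$ independent of $n$. So for $\eps\le c\delta$, $n=n(\eps)$ and large $k$, Step 2 shows that
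\begin{equation}\label{spread}
(v,k+n)\text{ occupied}\quad\Longrightarrow\quad m_k(B(v,2R_k))\ge1-\eps .
\end{equation}
First take $\eps=\min(c\delta,2^{-d-1})$. The conclusion of \eqref{spread} then implies that $(v',k)$ is occupied whenever $|v'-v|\le R_k$. By Step 1, $(0,k+Jn)$ is occupied for every $J$. Descending from level $k+Jn$ to level $k$, we may move the center along a segment by any distance up to $\sum_{j<J}R_{k+jn}$. This sum diverges as $J\to\infty$, because $R_k$ is monotone and not summable. Hence $(v,k)$ is occupied for all $|v|\le\rho/32$ and all large $k$.

Now apply \eqref{spread} with arbitrarily small $\eps$. It gives $\operatorname{dist}(v,U_k)\le2\eps^{1/d}R_k$ for all sufficiently large $k$. Since the sets $U_k$ decrease, $v$ lies in the closure of each of them. \qed

\end{document}
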